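# Boolean Games: Tight Worst-Case Bounds for Inferring Arbitrary Goals Using Taxation Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A PRINCIPAL who can tax the variables of a Boolean game and inhibit its agents can learn the agents' goals from the resulting equilibria. Adiga, Kraus, Maksimov and Ravi gave a sufficient condition under which several agents can be queried together. For arbitrary goals on at most $k$ variables each, their method uses $\chi 2^k$ queries, where $\chi$ is the chromatic number of the goal overlap graph. We determine exactly which sets of agents enjoy their guarantees for all goals and all taxes. We then show that, for $k\ge2$, the worst-case number of queries needed to infer arbitrary goals is $\Theta(2^k\min\{\chi,\,k+\log\chi\})$. The upper bound is nonadaptive. The lower bound holds for adaptive randomized algorithms that must succeed whichever equilibria the agents choose.

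## 1 Introduction

In a Boolean game [Harrenstein *et al.*, 2001], Boolean variables are divided among agents, and each agent wants a certain formula to be true. Costs decide between choices that serve this goal equally well. An external PRINCIPAL can therefore steer the agents by taxing their choices [Wooldridge *et al.*, 2013].

Adiga *et al.* [2020] used taxes to discover unknown goals. Their PRINCIPAL inhibits some agents, announces taxes and observes a pure Nash equilibrium (NE). Their main theorem assumes that the uninhibited agents are independent in the *goal overlap graph*, meaning that no two of their goals share a variable. It concludes that an NE exists, that all NE have the same outcome, and that the goals of these agents can be evaluated at the cheapest assignment. Treating one color class at a time then takes $\chi q^*$ queries, where $q^*$ is the cost of learning one goal. For an arbitrary goal on $k$ variables, $q^*=2^k$. They left lower bounds as an open problem.

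A single widely shared variable can make $\chi$ as large as the number of agents. We show that sharing variables has only a logarithmic cost. A linear cost arises only from agents who can move one another's goal variables, and these two costs add.

### 1.1 Summary of Results

Let $k$ bound the number of variables in a goal, and let $r\le\chi$ be the largest number of goals containing one variable. Agent $j$ *influences* another agent $i$ if $j$ controls a variable that occurs in both of their goals. Let $d\le k$ be the largest number of agents that influence one agent. Logarithms are to base 2.

**Exact conditions for existence, consistency and evaluation.** For each of the three conclusions of the theorem of Adiga *et al.*, we characterize the uninhibited sets for which it holds under all goals and taxes. All three hold exactly when no uninhibited agent influences another (Section 3).

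**Goal inference algorithms.** Arbitrary goals can be inferred with
$$8\cdot 2^k\,(4d+1+\lceil\log r\rceil)$$
nonadaptive queries, whatever the number of agents. For goals of degree at most $s$ over $\mathbb F_2$, the factor $2^k$ becomes $\sum_{j\le s}\binom kj$ (Section 4).

**Matching lower bounds.** For $k\ge2$, the worst-case number of queries for arbitrary goals is
$$\Theta\big(2^k(\min\{d+1,\chi\}+\log\chi)\big),$$
with absolute constants. The worst case is taken over games and over the agents' choices among equilibria. Adaptivity, randomization and general tax values do not change this order. We also characterize the optimal number of nonadaptive queries for each individual game structure (Section 5).

**Inference with limited information.** When responses contain only the equilibrium assignment, the same queries recover everything that any queries could recover (Section 6).

### 1.2 Related Work

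The closest work is [Adiga *et al.*, 2020], and we know of no later improvement of its bounds. Bonzon *et al.* [2007] introduced dependency graphs for Boolean games and showed that acyclicity gives a pure NE. Our influence graph refines theirs, and our existence proof follows their argument. Zhang *et al.* [2025] learn utilities through payments in a different model, where agents run no-regret algorithms.

A list of assignments that displays every pattern on each of several given variable sets is a *variable strength covering array*. Moura *et al.* [2019] showed that $\lceil 2^k(\ln(\Delta+1)+k\ln2+1)\rceil$ assignments suffice when the sets have size at most $k$ and each meets at most $\Delta$ others. Such an array does not say whom to inhibit. Repeating it for each color class of our influence graph would give $O(2^k(d+1)(k+\log r))$ queries. Our bound removes the term $k$ and turns the product into a sum.

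Several of our tools come from this literature. Labeling variables by vectors is the method of covering perfect hash families [Sherwood *et al.*, 2006; Colbourn *et al.*, 2018]; see also [Das and Mészáros, 2017]. Calbert and Dougherty [2022] showed that, for fixed strength and alphabet, covering each pattern many times has an additive cost. We find our labels by entropy compression, a method arising from the work of Moser and Tardos [2010] and applied to covering arrays by Francetić and Stevens [2017]. Our logarithmic lower bound adapts a classical argument [Kleitman and Spencer, 1973].

## 2 Definitions and Preliminaries

**Components of a Boolean game.** We use the model of Adiga *et al.* [2020]. There are finite sets $V$ of agents and $\Phi$ of Boolean variables. Agent $i$ controls $\Phi_i$, and these possibly empty sets partition $\Phi$. Its goal $\gamma_i$ is a Boolean function of a set $\Gamma_i\subseteq\Phi$. Unless a restriction is stated, $\gamma_i$ is *arbitrary*: it may be any such function, including one that ignores some of its variables. The sets $\Phi_i$ and $\Gamma_i$ form the **structure** of the game. We assume that some $\Gamma_i$ is nonempty.

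**Taxation queries and Nash equilibrium.** A taxation scheme $\tau$ gives a cost to each value of each variable. All schemes are *unambiguous*, so the two values of a variable have different costs. There is thus a unique **cheapest assignment**, which we always denote by $z$.

A **query** is a pair $(W,\tau)$, where $W\subseteq V$ is the set of uninhibited agents. If each variable costs 0 at its value in $z$ and 1 otherwise, we call it a $\{0,1\}$-query and write it as $(W,z)$.

An inhibited agent sets its variables according to $z$. An uninhibited agent seeks first to satisfy its goal and second to minimize the total tax on its variables. An **NE** is an assignment in which the inhibited agents follow $z$ and no uninhibited agent gains by changing its own variables.

**Response to a query.** The response is an NE $\alpha$ together with the values $\gamma_i(\alpha)$ for $i\in W$. Any NE may be returned. If none exists, only this fact is reported.

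**The goal inference problem.** The PRINCIPAL knows the structure and must determine every $\gamma_i$, whichever equilibria are returned. An algorithm is **nonadaptive** if it fixes all its queries before seeing any response.

### 2.1 Additional Definitions

The **goal overlap graph** $G_O$ joins distinct agents $i,j$ when $\Gamma_i\cap\Gamma_j\neq\emptyset$. Its chromatic number is $\chi$.

**Definition 1 (Influence graph).** *The **active variables** of agent $j$ are $A_j=\Phi_j\cap\Gamma_j$. The **influence graph** $D$ is the directed graph on $V$ with an arc $j\to i$ whenever $j\ne i$ and $A_j\cap\Gamma_i\ne\emptyset$.*

We write $D[W]$ for the subgraph induced by $W$, and call $W$ *independent in $D$* if $D[W]$ has no arcs. The parameter $d$ is the maximum in-degree of $D$.

Each variable has one controller, so $d\le k$. The agents whose goals contain a given variable form a clique in $G_O$, so $r\le\chi$. Every arc of $D$ joins neighbors in $G_O$, so a set that is independent in $G_O$ is independent in $D$. The converse can fail badly.

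**Example 1.** Let $\Phi_i=\{x_i\}$ and $\Gamma_i=\{x_1,x_i\}$ for $1\le i\le n$. Then $G_O$ is complete, while $\{2,\dots,n\}$ is independent in $D$. □

**A preliminary lemma.** The first assertion below is Lemma 1 of [Adiga *et al.*, 2020].

**Lemma 1.** *Every NE $\alpha$ of a query $(W,\tau)$ agrees with $z$ outside $\bigcup_{j\in W}A_j$. If $i\in W$ has no in-neighbor in $W$, then:*

1. *$\alpha$ agrees with $z$ on $\Gamma_i\setminus A_i$;*
2. *$\gamma_i(z)=1$ if and only if $\gamma_i(\alpha)=1$ and $\alpha$ agrees with $z$ on $A_i$.*

**Proof.** Inhibited agents follow $z$. An uninhibited agent can move any of its inactive variables to the cheaper value without affecting its goal. This proves the first assertion.

A variable of $\Gamma_i\setminus A_i$ is active for no member of $W$, which gives (1). If $\gamma_i(z)=1$, then by (1) following $z$ is the unique best response of $i$, and it satisfies the goal. Conversely, if $\alpha$ agrees with $z$ on $A_i$, then the two agree on all of $\Gamma_i$. This gives (2). ■

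## 3 Equilibria Under Taxation with Inhibition: Exact Conditions

The three conclusions of the theorem of Adiga *et al.* correspond to three different conditions on $D[W]$.

**Theorem 1.** *Fix a structure and a set $W$ of uninhibited agents.*

1. **(Existence)** *An NE exists for all goals and all taxation schemes if and only if $D[W]$ is acyclic.*
2. **(Consistency)** *For all goals and all taxation schemes, any two NE satisfy the same members of $W$, if and only if $D[W]$ is acyclic and $|A_j|=1$ for every arc $j\to i$ of $D[W]$.*
3. **(Ability to evaluate)** *For all goals and all taxation schemes, the response determines $\gamma_i(z)$ for every $i\in W$, if and only if $W$ is independent in $D$.*

*The same equivalences hold when only $\{0,1\}$-queries are allowed.*

**Proof.** *Sufficiency.* For Part 1, fix all variables outside $\bigcup_{j\in W}A_j$ according to $z$, and process $W$ in topological order. When agent $i$ is reached, every variable of $\Gamma_i\setminus A_i$ has been fixed. Let $i$ choose a best response on $A_i$. Later choices do not touch $\Gamma_i$, so the result is an NE.

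For Part 2, we show along the same order that all NE agree on $\Gamma_i\setminus A_i$ for each $i\in W$. By Lemma 1, a variable of this set either always has its value in $z$ or is active for an in-neighbor $j\in W$. In the second case, $j$ faces the same values on $\Gamma_j\setminus A_j$ in every NE, by induction. It has one active variable, whose two values have different costs, so its best response is unique. This completes the induction. In an NE, agent $i$ is satisfied exactly when some setting of $A_i$ satisfies its goal. This depends only on the values on $\Gamma_i\setminus A_i$.

Part 3 follows from Part 1 and Lemma 1.

*Necessity.* Use the $\{0,1\}$-query in which $z$ is all zeros. Goals not specified below are the constant 1.

Suppose $D[W]$ has a directed cycle $i_1\to\dots\to i_m\to i_1$. Choose $y_t\in A_{i_t}\cap\Gamma_{i_{t+1}}$, with indices modulo $m$. Give $i_1$ the goal $y_1\oplus y_m$, and give $i_t$ the goal $y_t\leftrightarrow y_{t-1}$ for $t\ge2$. Each of these agents can always satisfy its own goal, but the goals are jointly unsatisfiable. Hence there is no NE, which proves Part 1.

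On the same cycle, give each $i_t$ the goal $y_t\wedge y_{t-1}$ instead. Then $z$ is an NE satisfying none of these agents. Setting exactly $y_1,\dots,y_m$ to 1 gives an NE satisfying all of them. So consistency requires acyclicity.

Now let $j\to i$ be an arc of $D[W]$, with $y\in A_j\cap\Gamma_i$. If $A_j$ contains another variable $y'$, take $\gamma_j=y\oplus y'$ and $\gamma_i=y$. Setting only $y$ to 1 gives an NE, and so does setting only $y'$ to 1. Agent $i$ is satisfied in just the first. This proves Part 2.

Finally, for any such arc, take $\gamma_j=y$, and let $\gamma_i$ be either $y$ or the constant 1. In both games, setting only $y$ to 1 is an NE that satisfies everyone. The responses coincide, but the values $\gamma_i(z)$ differ. This proves Part 3. ■

Consistency has to be understood as a statement about uninhibited agents. With $W=\{j\}$, the example $\gamma_j=y\oplus y'$, $\gamma_i=y$ has two NE that treat the inhibited agent $i$ differently.

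## 4 Goal Inference Algorithms

Theorem 1 lets us query agents whose goals overlap. We can then no longer choose their inputs separately, since one assignment must serve all of them.

We arrange the queries in
$$L=4d+1+\lceil\log r\rceil$$
*rounds*. In round $\ell$, each variable $x$ has a label $v(x,\ell)\in\mathbb F_2^{k+3}$. Each $u\in\mathbb F_2^{k+3}$ defines an assignment
$$z_{\ell,u}(x)=\langle v(x,\ell),u\rangle\qquad(x\in\Phi).$$
Round $\ell$ is **good** for agent $i$ if the family $(v(x,\ell))_{x\in\Gamma_i}$ is linearly independent. In that case, the linear map $u\mapsto z_{\ell,u}|_{\Gamma_i}$ is onto, so the round displays every input of $\gamma_i$.

Each agent needs only one good round. We give it enough good rounds to avoid its neighbors in $D$.

**Lemma 2. (Many good rounds)** *There are labels for which every agent has at least $2d+1$ good rounds. They can be found in expected time polynomial in $|V|$, $|\Phi|$ and $k$.*

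**Proof.** Put $b=L-2d=2d+1+\lceil\log r\rceil$, $K=2^{k+3}$ and $M=|\Phi|L$. We fill a table with $M$ cells $(x,\ell)$, which have a fixed order and are initially empty.

In a partly filled table, a *witness* for agent $i$ in round $\ell$ is a nonempty set $S\subseteq\Gamma_i$ whose cells in round $\ell$ are filled and sum to zero. The round is *bad* for $i$ if it has a witness. It suffices to fill the table so that every agent has fewer than $b$ bad rounds.

*The procedure.* While there is an empty cell, perform the following step.

- Put a uniformly random vector in the first empty cell $(x,\ell)$.
- If some agent now has $b$ bad rounds, take the first such agent $i$ and choose, by a fixed rule, a witness in each of those rounds. Erase $(x,\ell)$. In each of those rounds other than $\ell$, erase the first cell of the witness.

Between steps, every agent has fewer than $b$ bad rounds. Indeed, after an erasing step the table is contained in the table that preceded the step.

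Consequently, in an erasing step, round $\ell$ has just become bad for $i$. Thus $x\in\Gamma_i$, and the witness in round $\ell$ contains $x$. The step erases exactly $b$ cells, one from each witness, and they lie in distinct rounds.

*Encoding a run.* Consider a run that lasts at least $t$ steps. Its *log* records which of the first $t$ steps erase cells. For each of these, it also records the agent, the other $b-1$ rounds and the $b$ witnesses.

Reading the log forward determines which cells are filled at each time, and hence which cell $(x,\ell)$ each step treats. Given the earlier entries, an erasing step therefore has at most
$$R=r\binom{L-1}{b-1}2^{kb}$$
possible entries.

The log and the table after step $t$ determine all $t$ random vectors. To see this, undo the steps in reverse order. An erased vector is the sum of the other vectors of its witness, and those were not erased in that step. Once the erased vectors are restored, the cell $(x,\ell)$ shows the vector drawn. Emptying that cell gives the previous table.

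*Counting.* Suppose that exactly $e$ of the first $t$ steps erase. There are at most $\binom te R^e$ logs. Each leaves $t-eb\le M$ filled cells in known positions, which can be filled in $K^{t-eb}$ ways. There are $K^t$ equally likely sequences of draws. This event therefore has probability at most $\binom te p^e$, where $p=R/K^b$.

By the choice of $b$,
$$2^bp\le r\,2^{L-1}4^{-b}=r\,2^{2d-1-b}\le\tfrac14 .$$
Every possible $e$ satisfies $2^{M-t+eb}\ge1$. Hence the probability of lasting at least $t$ steps is at most
$$\sum_{e=0}^t\binom te p^e\,2^{M-t+eb}=2^{M-t}(1+2^bp)^t\le2^M(5/8)^t .$$
The procedure thus stops after $O(M)$ steps in expectation. Each step takes polynomial time by Gaussian elimination. ■

The next lemma is the standard greedy argument for list coloring.

**Lemma 3. (Assigning rounds)** *Suppose each agent has a list of at least $2d+1$ rounds. In polynomial time, one can choose a round $\ell(i)$ from each list so that agents joined by an arc of $D$ receive different rounds.*

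**Proof.** A nonempty set $U$ of agents spans at most $d|U|$ arcs. Ignoring directions, it therefore contains an agent with at most $2d$ neighbors in $U$. Remove such agents one at a time, and assign rounds in the reverse order. At most $2d$ rounds are forbidden to each agent when its turn comes. ■

---

**Algorithm 1: Inference of arbitrary goals.**

1. Compute labels by Lemma 2.
2. Assign each agent $i$ a good round $\ell(i)$ by Lemma 3. Let $W_\ell=\{i:\ell(i)=\ell\}$.
3. For each $1\le\ell\le L$ and $u\in\mathbb F_2^{k+3}$, issue the query $(W_\ell,z_{\ell,u})$.
4. For each $i\in W_\ell$, obtain $\gamma_i(z_{\ell,u})$ from the response by Lemma 1.
5. Output the resulting truth tables.

---

**Theorem 2.** *For every structure, Algorithm 1 infers arbitrary goals using $8\cdot2^k(4d+1+\lceil\log r\rceil)$ nonadaptive $\{0,1\}$-queries. Its output is always correct.*

**Proof.** Each $W_\ell$ is independent in $D$. By Theorem 1 every query has an NE, and by Lemma 1 Step 4 is valid for any NE returned. Round $\ell(i)$ is good for $i$, so it evaluates $\gamma_i$ at every input. There are $2^{k+3}L$ queries. ■

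**Special classes of Boolean functions.** The same saving is available for goals of low algebraic degree. Put $N_s(k)=\sum_{j\le s}\binom kj$. There are $2^{N_s(k)}$ functions of $k$ variables with degree at most $s$ over $\mathbb F_2$. Learning one by membership queries thus takes at least $N_s(k)$ queries in the worst case, and the bound of Adiga *et al.* multiplies this cost by $\chi$.

**Proposition 1.** *If all goals are known to have degree at most $s$ over $\mathbb F_2$, then $8N_s(k)(4d+1+\lceil\log r\rceil)$ nonadaptive $\{0,1\}$-queries suffice.*

**Proof.** In Step 3, use only the vectors $u$ of Hamming weight at most $s$. The function $g_i(u)=\gamma_i(z_{\ell(i),u})$ has degree at most $s$, since it is the composition of $\gamma_i$ with a linear map. The coefficient of $\prod_{j\in J}u_j$ in $g_i$ is the sum of $g_i(u)$ over all $u$ supported in $J$. The queries therefore determine $g_i$. The linear map is onto, so $g_i$ determines $\gamma_i$. Finally, Pascal's identity gives $N_s(k+3)\le8N_s(k)$. ■

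## 5 Lower Bounds

In this section, an algorithm may be adaptive and randomized and may use any unambiguous taxes. It **succeeds with $T$ queries** on a structure if it makes at most $T$ queries and is correct with probability at least $2/3$, for all goals and all choices of equilibria.

**The cost of influence.** Theorem 1 alone gives no lower bound, because an algorithm might profit from queries that violate its conditions. We construct games in which such queries can always be answered by an uninformative equilibrium. The construction uses the classical fact that every third layer of the Boolean cube meets every two-dimensional face (see [Johnson and Entringer, 1989]).

**Lemma 4.** *Let $k\ge2$ and $1\le h\le k$. There is a structure with goals on at most $k$ variables, $d=h-1$ and $\chi=r=h$, on which success requires at least $h2^k/24$ queries.*

**Proof.** The variables are $x_1,\dots,x_k$. For $1\le i\le h$, agent $i$ controls $x_i$ and has $\Gamma_i=\Phi$. An additional agent 0 controls the remaining variables. It has $\Gamma_0=\emptyset$ and the constant goal 1, so it always follows $z$. The parameters are as stated.

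Write $|\alpha|$ for the Hamming weight of $\alpha$. In the base game $G$, the goal of each agent $1,\dots,h$ is that $|\alpha|\equiv0\pmod3$.

Call a pair $(i,a)$ *hidden* if $1\le i\le h$, $a(x_i)=0$ and $|a|\equiv1\pmod3$. The game $G_{i,a}$ differs from $G$ only in that $\gamma_i(a)=1$.

There are at least $h2^{k-3}$ hidden pairs, because a random string of $k-1$ bits has weight 1 modulo 3 with probability at least $1/4$. This is immediate for $k=2$. For $k\ge3$, condition on all but two bits, whose sum takes each residue with probability at least $1/4$.

For a query $(W,\tau)$, let $W'=W\setminus\{0\}$. The query *exposes* the hidden pair $(i,a)$ if $W'=\{i\}$ and $z$ agrees with $a$ outside $x_i$. A query exposes at most one pair. We choose a response in $G$ that is also valid in every $G_{i,a}$ whose pair is not exposed.

- If $W'=\emptyset$, return $z$.
- If $W'=\{j\}$, return the unique NE of $G$. Unless $(i,a)$ is exposed, the goal of $j$ has the same values in $G$ and $G_{i,a}$ at both assignments available to $j$.
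- If $|W'|\ge2$, start from $z$ and reset the variables of two members of $W'$ to obtain an assignment $\alpha$ with $|\alpha|\equiv0\pmod3$. Return $\alpha$.

In the last case, every agent is satisfied in all the games. In $G$, a member of $W'$ who flips its variable loses its goal. The same is true in $G_{i,a}$, unless flipping $x_i$ turns $\alpha$ into $a$. That would require $|\alpha|=|a|+1\equiv2\pmod3$, which is false. So $\alpha$ is an NE in all the games.

Run a successful algorithm on $G$ with these responses, and let $p_{i,a}$ be the probability that it exposes $(i,a)$. Give it the same responses in $G_{i,a}$ until that pair is exposed. In $G_{i,a}$, it then outputs the goals of $G$ with probability at least $2/3-p_{i,a}$. This output is wrong, so $p_{i,a}\ge1/3$. Hence
$$T\ge\sum_{(i,a)}p_{i,a}\ge h2^{k-3}/3. \qquad\blacksquare$$

**The cost of sharing variables.** A logarithmic cost remains even when no agent influences another.

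**Lemma 5.** *Let $k,c\ge2$ be integers. There is a structure with goals on at most $k$ variables, $d=0$ and $r\le\chi\le c$, on which success requires at least $2^{k-3}\log c$ queries.*

**Proof.** Put $m=\lceil\sqrt c\,\rceil$. Agent 0, with $\Gamma_0=\emptyset$, controls all the variables $x_1,\dots,x_{k-2},y_1,\dots,y_m$. For each pair $1\le i<j\le m$, there is an agent whose goal variables are $x_1,\dots,x_{k-2},y_i,y_j$. There are $\binom m2\le c$ such agents, so $\chi\le c$. No variable is active. Thus $d=0$, and the unique NE of each query is $z$.

Choose all truth-table entries independently and uniformly. Suppose the algorithm makes fewer than $2^{k-2}\log m$ queries. Some assignment $a$ to $x_1,\dots,x_{k-2}$ then occurs in fewer than $\log m$ of them. By the pigeonhole principle, two variables $y_i,y_j$ agree in all the queries where $a$ occurs.

The goal of the corresponding agent is never evaluated at $(a,0,1)$. Given the algorithm's coins and all responses, that entry is still uniform. So the algorithm errs with probability at least $1/2$ on average, and hence for some choice of goals. Success therefore requires $T\ge2^{k-2}\log m\ge2^{k-3}\log c$. ■

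**The optimal number of queries.** Let $Q(k,d,\chi)$ be the least $T$ such that some algorithm succeeds with $T$ queries on each structure whose three parameters are at most $k$, $d$ and $\chi$.

**Theorem 3.** *Let $k\ge2$, $0\le d\le k$ and $\chi\ge1$, and put $\mu=\min\{d+1,\chi\}$. Then*
$$\tfrac1{44}\,2^k(\mu+\log\chi)\;\le\;Q(k,d,\chi)\;\le\;32\cdot2^k(\mu+\log\chi).$$
*The upper bound is attained without error by nonadaptive $\{0,1\}$-queries. In particular, with no restriction on influence,*
$$Q(k,k,\chi)=\Theta\big(2^k\min\{\chi,\;k+\log\chi\}\big).$$

**Proof.** If $\chi\le d+1$, use the method of Adiga *et al.* Within a color class of $G_O$, the sets $\Gamma_i$ are disjoint, so $2^k$ assignments display all their patterns. This takes at most $\chi2^k=\mu2^k$ queries in total. If $\chi>d+1$, then $\mu=d+1$, and Theorem 2 gives at most $8\cdot2^k(4\mu+\log\chi)$ queries.

For the lower bound, apply Lemma 4 with $h=\min\{\mu,k\}$. Since $\mu\le k+1$ and $k\ge2$, we have $h\ge2\mu/3$. Hence $36Q\ge2^k\mu$. Lemma 5 gives $8Q\ge2^k\log\chi$ for $\chi\ge2$, and this inequality is trivial for $\chi=1$. Adding the two inequalities proves the lower bound.

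The last assertion holds because $\min\{k+1,\chi\}+\log\chi$ and $\min\{\chi,k+\log\chi\}$ are within a constant factor of each other. ■

**Nonadaptive inference for a given structure.** Theorem 3 concerns the worst structure. For nonadaptive algorithms, the optimum can be described exactly for each structure. Let $a$ be an assignment to $\Gamma_i$. A query **probes** $(i,a)$ if $i\in W$, no in-neighbor of $i$ is in $W$, and $z|_{\Gamma_i}=a$.

**Proposition 2.** *For every structure, the minimum length of a fixed list of queries that always determines arbitrary goals equals the minimum length of a list that probes every pair $(i,a)$. Some optimal list consists of $\{0,1\}$-queries whose uninhibited sets are independent in $D$.*

**Proof.** Suppose a list probes every pair. Replace each $W$ by the set of its members that have no in-neighbor in $W$. Replace each scheme by the $\{0,1\}$-scheme with the same $z$. The new sets are independent in $D$, and every pair is still probed. By Theorem 1, the new list determines all goals.

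Conversely, suppose a list does not probe $(i,a)$. For each in-neighbor $j$ of $i$, choose $y_j\in A_j\cap\Gamma_i$ and give $j$ the goal $y_j\ne a(y_j)$. Let $\gamma_i$ be either the constant 1 or the function that is 0 only at $a$. Give all other agents the constant goal 1.

For a query in the list, obtain $\alpha$ from $z$ by setting $y_j=1-a(y_j)$ for each in-neighbor $j$ of $i$ that lies in $W$. If $i\in W$, then $\alpha|_{\Gamma_i}\ne a$, because the query does not probe $(i,a)$. In both games, every uninhibited agent is thus satisfied at the least possible cost, so $\alpha$ is an NE. The two games can give identical responses to the whole list. ■

## 6 Inference with Limited Information

Suppose a response contains the equilibrium assignment but does not say who is satisfied. Adiga *et al.* considered this setting for threshold goals and conjunctions. The queries of Algorithm 1 apply to arbitrary goals.

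A **slice** of agent $i$ is the set of all assignments to $\Gamma_i$ that have given values on $\Gamma_i\setminus A_i$.

**Proposition 3.** *From the equilibrium assignments alone, the queries of Algorithm 1 determine the slices on which each goal is constant, and its values on all other slices. No queries can distinguish two games that have the same structure and agree in this information.*

**Proof.** Algorithm 1 probes every pair $(i,a)$. In a query that probes it, Lemma 1 shows that agent $i$ chooses within the slice of $a$. It departs from $z$ exactly when $\gamma_i(a)=0$ and the slice contains a satisfying assignment. Hence $\gamma_i$ is constant on a slice if and only if the agent never departs there. On any other slice, the departures mark exactly the zeros of $\gamma_i$.

On a slice where its goal is constant, an agent's unique best response is to follow $z$, whatever the constant is. Changing these constants therefore changes the set of NE of no query. ■

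## 7 Future Work

Our lower bounds concern arbitrary goals. We have not determined the optimal number of queries for threshold goals or for goals of bounded degree.

The structure in Lemma 4 has $r=d+1$. It remains open whether adaptive algorithms can improve on Theorem 2 when $r$ is much smaller than $d$. That lemma also uses the agents' freedom to choose among equilibria, so fewer queries may suffice when the PRINCIPAL knows the selection rule.
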